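\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\lcm}{lcm}

\title[Non-split toric codes from polytopes in a box]{No good families of non-split toric codes from polytopes in $[0,q-1]^n$ when $q\geq3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

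\begin{document}

\begin{abstract}
Bell, Monahan, Satriano, Situ and Xie proved that toric codes on split tori over a fixed field $\F_q$ are asymptotically bad. For $q\geq3$ we extend this to the torus twisted by any symmetry of the box $[0,q-1]^n$ and to admissible invariant polytopes in that box: at fixed rate, the relative distance is at most $n^{-\gamma(q)}$ for large $n$, with $\gamma(q)>0$. This covers the cyclic codes of length $q^n-1$ whose exponents form a convex set of digit vectors. Polynomial decay cannot be improved: for these cyclic codes and odd $q$, the best relative distance lies between $\Omega(1/n)$ and $n^{-1/2+o(1)}$. Behind this is a Szemer\'edi-type result. For $N\geq3$, a shift-invariant polytope of fixed density in $[0,N-1]^n$ contains a Hamming ball of radius $\Omega(\log n)$, and for odd $N$ the optimal radius is $(1+o(1))\log_Nn$.
\end{abstract}

\maketitle

\section{Introduction}

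A toric code, as defined by Hansen \cite{Han00}, evaluates the monomials of an integral polytope $P\subseteq[0,q-2]^n$ on the torus $(\F_q^*)^n$. Soprunov and Soprunova \cite{SS10} asked for a \emph{good} family of such codes, meaning one in which $q$ is fixed, $n\to\infty$, and both the rate and the relative minimum distance stay bounded away from zero. Dolorfino et al.\ \cite{DHJM24} conjectured that none exists. Bell, Monahan, Satriano, Situ and Xie \cite{BMSSX24} proved the conjecture by showing that every subset of fixed positive density in $\{0,\dots,N-1\}^n$ contains an affine hypercube of dimension $(1-o(1))\log_2n$. A hypercube supports a product of binomials, and this product is a word of small weight.

The torus $(\F_q^*)^n$ is split. Koshelev \cite{Kos19} introduced toric codes on non-split tori, which include many cyclic codes. We ask how far the theorem of \cite{BMSSX24} extends in this direction. We keep the requirement that the polytope lie in a box, and we let Frobenius act by any symmetry of that box.

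\begin{definition}\label{def:twist}
A \emph{twist} $\sigma$ of $[0,q-1]^n$ is a partition of the coordinates into cycles, each labelled \emph{positive} or \emph{negative}. It acts on the coordinates $(x_0,\dots,x_{\ell-1})$ of a positive, respectively negative, cycle by sending them to
\[
(x_{\ell-1},x_0,\dots,x_{\ell-2}),\qquad\text{respectively}\qquad(q-1-x_{\ell-1},x_0,\dots,x_{\ell-2}).
\]
A nonempty integral convex polytope $P\subseteq[0,q-1]^n$ is \emph{admissible} if $\sigma(P)=P$ and no point of $P$ equals $q-1$ at every coordinate of a positive cycle.
\end{definition}

Every symmetry of the box is conjugate to a twist. If the cycles have lengths $\ell_j$, the group of rational points of the corresponding torus is
\[
T_\sigma:=\prod_jT_j,\qquad T_j:=\{t\in\overline{\F}_q^{\,*}\mid t^{q^{\ell_j}}=t^{\pm1}\},
\]
where the sign is that of the $j$-th cycle. Thus $T_j$ is cyclic of order $q^{\ell_j}\mp1$. A point $x\in\Z^n$ with coordinates $x_{j,i}$ on the $j$-th cycle defines the monomial
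\[
\chi_x(t):=\prod_jt_j^{\,x_{j,0}+x_{j,1}q+\dots+x_{j,\ell_j-1}q^{\ell_j-1}}.
\]
The \emph{toric code} $C_{P,\sigma}$ is the span of the functions $\chi_x\colon T_\sigma\to\overline{\F}_q$ with $x\in P\cap\Z^n$.\footnote{It is equivalent to a code defined over $\F_q$. If $\psi$ is the product of the $t_j$ over the negative cycles, then $(\psi\chi_x)^q=\psi\chi_{\sigma(x)}$. So $\psi C_{P,\sigma}$ is stable under Frobenius, and is the scalar extension of an $\F_q$-linear code with the same dimension and minimum distance.} For admissible $P$ these are distinct characters, so the rate and the relative minimum distance are
\[
R(P,\sigma):=\frac{|P\cap\Z^n|}{|T_\sigma|},\qquad d(P,\sigma):=\frac{\text{minimum distance of }C_{P,\sigma}}{|T_\sigma|}.
\]

When $\sigma$ is the identity, admissibility says that $P\subseteq[0,q-2]^n$, and we recover the setting of \cite{BMSSX24}. At the other extreme is the \emph{shift}, which has a single positive cycle. It gives the cyclic codes of length $q^n-1$ whose exponents, written in base $q$, are the lattice points of a convex set. Punctured Reed--Muller codes and primitive narrow-sense BCH codes are examples. The hypercube argument breaks down here, because a binomial on $\F_{q^n}^*$ may have just one zero.

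Whether cyclic codes can be good is a long-standing question; see \cite{EKL17}. They are known to be bad if they are BCH codes \cite{LW67}, if their extensions are affine-invariant \cite{Kas69}, if they are locally testable, or if their lengths have only small prime factors \cite{BSS05}. Affine invariance forces the set of exponents to be closed under lowering digits, which convex sets such as slabs and ellipsoids need not be. Our first theorem requires no such closure and no information about the factors of the length.

\begin{theorem}\label{thm:bad}
Fix a prime power $q\geq3$ and $c\in(0,1)$, and let $\gamma:=1/(60q\log_2q)$. For all sufficiently large $n$, every twist $\sigma$ of $[0,q-1]^n$ and every admissible $P$ with $R(P,\sigma)\geq c$ satisfy
\[
d(P,\sigma)\leq n^{-\gamma}.
\]
In particular, for $q\geq3$ the codes $C_{P,\sigma}$ with $P$ admissible contain no good family.
\end{theorem}

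The next theorem shows that the decay cannot be faster than polynomial. For the shift and odd $q$, it determines the exponent within a factor of two. To cover even $q$ as well, put
\[
\kappa_N:=1\quad(N\geq3\text{ odd}),\qquad\kappa_N:=\frac{1-2/N}{\log_N(7N)}\quad(N\geq4\text{ even}).
\]
Then $\kappa_N>1/5$, and $\kappa_N\to1$ as $N\to\infty$.

\begin{theorem}\label{thm:cyclic}
Fix a prime power $q\notin\{2,4\}$ and $c\in(0,1)$. Let $\sigma$ be the shift, and let $D_q(n,c)$ be the largest value of $d(P,\sigma)$ over admissible $P\subseteq[0,q-1]^n$ of rate at least $c$. Then for large $n$,
\[
\frac{1-c}{qn}\leq D_q(n,c)\leq n^{-\beta_q+o(1)},
\]
where $\beta_q=\frac12$ for odd $q$ and $\beta_q=\frac{q-4}{2(q-1)}\kappa_q$ for even $q$. The lower bound holds for every prime power $q$.
\end{theorem}

The lower bound comes from BCH codes, whose distance at fixed rate is classical (cf.\ \cite{Ber72}). The upper bound is the new part.

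\begin{remark}
Every subset of $\{0,1\}^n$ is the set of lattice points of its convex hull. So for $q=2$ the shift gives \emph{all} nonzero binary cyclic codes of length $2^n-1$, and extending Theorem \ref{thm:bad} to this one remaining field would mean proving that all of them are bad. We prove nothing about that case.
\end{remark}

Both theorems come from a structural result for dense polytopes, in which Hamming balls take the place of hypercubes. Write $[N]:=\{0,\dots,N-1\}$, and let $\delta(P):=|P\cap\Z^n|/N^n$ be the \emph{density} of $P\subseteq[0,N-1]^n$.

\begin{definition}
If $P\subseteq[0,N-1]^n$ contains a lattice point, let $r(P)$ be the largest $k\leq n$ for which there is a $z\in[N]^n$ such that $P$ contains every point of $[N]^n$ that differs from $z$ in at most $k$ coordinates.
\end{definition}

So $r(P)\geq k$ says that $P$ contains all $\binom nk$ axis-parallel copies of $[N]^k$ through one point.

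\begin{theorem}\label{thm:ball}
Fix $N\geq3$ and $c\in(0,1)$. Let $g_N(n,c)$ be the minimum of $r(P)$ over integral convex polytopes $P\subseteq[0,N-1]^n$ that are invariant under the cyclic shift of coordinates and have $\delta(P)\geq c$. Then
\[
\kappa_N\leq\liminf_{n\to\infty}\frac{g_N(n,c)}{\log_Nn}\leq\limsup_{n\to\infty}\frac{g_N(n,c)}{\log_Nn}\leq1.
\]
In particular, $g_N(n,c)/\log_Nn\to1$ when $N$ is odd.
\end{theorem}

\begin{remark}
Neither convexity nor the condition $N\geq3$ can be dropped. The set of $x\in[N]^n$ with $\sum x_i\not\equiv0\pmod N$ is shift-invariant, has density $1-1/N$, and contains no ball of radius one. We do not determine the limit in Theorem \ref{thm:ball} for even $N$, nor the exact exponent in Theorem \ref{thm:cyclic}.
\end{remark}

The proof borrows tools from the analysis of Boolean functions. Lemma \ref{l:regular} is the energy increment of Jones \cite{Jon16}. The use of hypercontractivity to keep influences small under a random restriction follows Eldan, Wigderson and Wu \cite{EWW22}. The extremal example is a cyclic form of the tribes of Ben-Or and Linial \cite{BL85}. Influences of convex subsets of $[3]^n$ were studied, for other purposes, by Black, Blais and Harms \cite{BBH23}. What we add is a way to pass from small influences to exact membership of lattice points in a convex set.

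Section \ref{s:lower} constructs the Hamming ball, and Section \ref{s:main} deduces the three theorems.

\section{Lower bound for the radius of a Hamming ball}\label{s:lower}

Fix $N\geq3$, let $h:=(N-1)/2$, and call the digits $0$ and $N-1$ \emph{extreme}. Polytopes in this section are convex but need not be integral. We write $u$ for the uniform measure on $[N]$ or on $[N]^n$, and we fix a real orthonormal basis $\phi_0=1,\phi_1,\dots,\phi_{N-1}$ of $L^2([N],u)$. For $\alpha\in[N]^n$, let $|\alpha|$ be the size of its support. We write $\alpha\perp\beta$ when the supports are disjoint.

Let $F\colon[N]^n\to\{0,1\}$, and let $\mu=\prod\mu_i$ be a product probability measure. Define
\[
F_\alpha(\mu):=\E\Big[F(X)\prod_i\phi_{\alpha_i}(X_i)\Big],
\]
where the $X_i$ are independent, with law $u$ for $i\in\supp\alpha$ and law $\mu_i$ otherwise. Thus $F_0(\mu)=\E_\mu F$, and the $F_\alpha(u)$ are the Fourier coefficients of $F$. For $\rho>0$, put
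\[
W^\rho(\mu):=\sum_\alpha\rho^{|\alpha|}F_\alpha(\mu)^2,\qquad I_i^\rho(\mu):=\sum_{\alpha:\ \alpha_i\neq0}\rho^{|\alpha|}F_\alpha(\mu)^2.
\]
For a vector $\omega$ of positive weights, define $W^\omega$ and $I_i^\omega$ by replacing $\rho^{|\alpha|}$ with $\omega^\alpha:=\prod_{i\in\supp\alpha}\omega_i$.

We call $I_i^\rho(u)$ the \emph{influence} of the coordinate $i$. It does not depend on the choice of the $\phi_j$, so it is unchanged when the digits in any coordinate are relabelled. For $\rho<1$, Parseval's identity gives
\begin{equation}\label{eq:total}
\sum_iI_i^\rho(u)\leq\max_{j\geq1}j\rho^j\leq\frac1{1-\rho}.
\end{equation}

This section is devoted to the following statement. Its main assertion needs no symmetry.

\begin{proposition}\label{prop:ball}
Let $0<\kappa<\kappa_N$. There is a $\rho\in(0,1)$ such that the following holds for every $c\in(0,1)$ and every $\tau>0$ that is sufficiently small in terms of $N,\kappa,c$. Let $P\subseteq[0,N-1]^n$ be a polytope with $\delta(P)\geq c$, let $F$ be its indicator function on $[N]^n$, and put $E:=\{i\mid I_i^\rho(u)\leq\tau\}$. Let $\pi$ be a permutation of the coordinates. Then there is a $z\in[N]^n$ with these properties.
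\begin{enumerate}
\item[(a)] $P$ contains every $y\in[N]^n$ that differs from $z$ in at most $\kappa\log_N(1/\tau)$ coordinates, all belonging to $E$.
\item[(b)] There are no three distinct coordinates $i,\pi(i),\pi^2(i)\in E$ at all of which $z$ is extreme.
\item[(c)] If $E$ contains every coordinate, then $|z_i-h|\leq3/2$ for all $i$. If in addition $N$ is odd and $P$ is shift-invariant, then $z_i\leq h$ for all $i$ or $z_i\geq h$ for all $i$.
\end{enumerate}
\end{proposition}

We first record two identities. Given product measures $\mu$ and $\nu$, let $\Delta_i\in\R^{N-1}$ have entries $\Delta_{i,j}:=\E_{\nu_i}\phi_j-\E_{\mu_i}\phi_j$ for $j\geq1$. Then $\nu_i=\mu_i+\sum_j\Delta_{i,j}\phi_ju$, and
\[
|\Delta_i|^2=N\sum_{x\in[N]}(\nu_i(x)-\mu_i(x))^2\leq2N.
\]
Expanding the product of the $\nu_i$ gives
\begin{equation}\label{eq:taylor}
F_\alpha(\nu)=\sum_{\beta\perp\alpha}F_{\alpha+\beta}(\mu)\,\Delta^\beta,\qquad\Delta^\beta:=\prod_{i\in\supp\beta}\Delta_{i,\beta_i}.
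\end{equation}
Similarly, if $f_i\colon[N]\to\R$ has $\mu_i$-mean zero, then $f_i\mu_i=\sum_{j\geq1}\E_{\mu_i}[f_i\phi_j]\,\phi_ju$. So for such functions, indexed by a set $A$ of coordinates,
\begin{equation}\label{eq:moments}
\E_\mu\Big[F(X)\prod_{i\in A}f_i(X_i)\Big]=\sum_{\supp\alpha=A}F_\alpha(\mu)\prod_{i\in A}\E_{\mu_i}[f_i\phi_{\alpha_i}].
\end{equation}

Convexity enters through the next lemma. It says that when no coordinate is influential, every point near the barycentre of a convex set belongs to the set.

\begin{lemma}\label{l:criterion}
For every $a>0$ there is an $\epsilon=\epsilon(N,a)>0$ with the following property. Let $F$ be the indicator function on $[N]^n$ of a polytope $P$. Let $\nu$ be a product measure with $\nu_i(x)\geq a$ for all $i$ and $x$, and with $\E_\nu F\geq a$. Suppose that $y\in\R^n$ and
\[
\big|\E_\nu[F(X)(X-y)]\big|\leq\epsilon,\qquad\sum_{|\alpha|\leq2,\ \alpha_i\neq0}F_\alpha(\nu)^2\leq\epsilon^2\quad\text{for every }i,
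\]
where the first norm is Euclidean. Then $y\in P$.
\end{lemma}

\begin{proof}
Expectations are taken under $\nu$, and implied constants depend only on $N$ and $a$. Suppose $y\notin P$. Then there is a unit vector $\theta$ such that $L:=\langle\theta,X-y\rangle$ is nonnegative whenever $F(X)=1$. Since $\E[FL]\leq\epsilon$, Markov's inequality gives
\[
\Pr[0\leq L\leq\sqrt\epsilon\,]\geq a-\sqrt\epsilon.
\]
The $X_i$ are bounded and have variance at least $a/2$. By the Berry--Esseen theorem, the probability above is $O(\sqrt\epsilon+\max_i|\theta_i|)$. For small $\epsilon$, some $i$ therefore has $|\theta_i|\geq a'$, where $a'=a'(N,a)>0$.

Put $\bar X_l:=X_l-\E X_l$, so that $L=\E L+\sum_l\theta_l\bar X_l$. We have $\E[FL]=\E F\cdot\E L+\E[F\cdot(L-\E L)]$ and $\Var L=O(1)$, so $\E L=O(1)$. Now
\[
\E[FL\bar X_i]=\theta_i\E[F\bar X_i^2]+\E L\cdot\E[F\bar X_i]+\sum_{l\neq i}\theta_l\E[F\bar X_l\bar X_i].
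\]
By \eqref{eq:moments} and Cauchy--Schwarz, the last two terms are $O(\epsilon)$. Applying \eqref{eq:moments} to $\bar X_i^2-\Var X_i$ shows that the first is $\theta_i\E F\cdot\Var X_i+O(\epsilon)$. Hence $|\E[FL\bar X_i]|\geq a'a^2/2-O(\epsilon)$. But $FL\geq0$, so $|\E[FL\bar X_i]|\leq N\E[FL]\leq N\epsilon$. This is a contradiction for small $\epsilon$.
\end{proof}

The second lemma removes the coordinates of large influence.

\begin{lemma}\label{l:regular}
Let $\rho\in(0,1)$ and $\tau_0>0$. By fixing at most $1/((1-\rho)\tau_0)$ coordinates in succession, each of influence greater than $\tau_0$ when it is fixed, one can restrict $F$ to a function with mean at least $(\E_uF)^2$ and all influences at most $\tau_0$. Each step multiplies every remaining influence by at most $N/\rho$.
\end{lemma}

\begin{proof}
Fix $x_i$ uniformly at random. For $\alpha$ with $\alpha_i=0$, the Fourier coefficient at $\alpha$ of the restriction has mean square $\sum_{j\in[N]}F_{\alpha+je_i}(u)^2$. So on average $W^\rho(u)$ increases by $(\rho^{-1}-1)I_i^\rho(u)$. Likewise, every other influence grows on average by a factor at most $1/\rho$, and hence by a factor at most $N/\rho$ for each of the $N$ values of $x_i$.

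While some influence exceeds $\tau_0$, fix that coordinate so as to increase $W^\rho(u)$ by at least $(1-\rho)\tau_0$. At every stage, the current function satisfies $(\E_uF)^2\leq W^\rho(u)\leq\E_uF\leq1$. This bounds both the number of steps and the final mean.
\end{proof}

The third lemma controls the effect of writing $\mu$ as an average of other product measures.

\begin{lemma}\label{l:random}
Let $p\geq2$, and let $\mu$ be a product measure. Let $(\nu_i,\omega_i)$ be independent random pairs, each consisting of a probability measure on $[N]$ and a positive weight. Suppose that for all $i$,
\[
\E\nu_i=\mu_i,\qquad\|\omega_i\|_{p/2}\leq\rho,\qquad(p-1)\big\||\Delta_i|\big\|_p^2\leq\lambda.
\]
Then for all $\alpha$ and $i$,
\begin{gather}
\|F_\alpha(\nu)\|_p^2\leq\sum_{\beta\perp\alpha}\lambda^{|\beta|}F_{\alpha+\beta}(\mu)^2,\label{eq:hyper}\\
\|W^\omega(\nu)\|_{p/2}\leq W^{\rho+\lambda}(\mu),\qquad\|I_i^\omega(\nu)\|_{p/2}\leq I_i^{\rho+\lambda}(\mu).\label{eq:hyper-inf}
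\end{gather}
\end{lemma}

\begin{proof}
We use the inequality $\|Y+Z\|_p^2\leq\|Y\|_p^2+(p-1)\|Z\|_p^2$, valid for $p\geq2$ when $\E[Z\mid Y]=0$ \cite[Proposition 2.1]{Rio09}. Given $G=\sum_\beta c_\beta\Delta^\beta$, write $G=G_0+\sum_{j\geq1}\Delta_{i,j}G_j$, where the $G_j$ do not involve $\Delta_i$. By that inequality, Cauchy--Schwarz and independence,
\[
\|G\|_p^2\leq\|G_0\|_p^2+\lambda\Big\|\sum_{j\geq1}G_j^2\Big\|_{p/2}\leq\|G_0\|_p^2+\lambda\sum_{j\geq1}\|G_j\|_p^2.
\]
Induction on the number of coordinates gives $\|G\|_p^2\leq\sum_\beta\lambda^{|\beta|}c_\beta^2$. With \eqref{eq:taylor}, this proves \eqref{eq:hyper}.

The weight $\omega^\alpha$ depends only on the pairs indexed by $\supp\alpha$, and $F_\alpha(\nu)$ only on the others. Hence
\[
\|\omega^\alpha F_\alpha(\nu)^2\|_{p/2}\leq\sum_{\beta\perp\alpha}\rho^{|\alpha|}\lambda^{|\beta|}F_{\alpha+\beta}(\mu)^2.
\]
Summing over $\alpha$ and using the binomial theorem gives \eqref{eq:hyper-inf}.
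\end{proof}

We can now prove the proposition. The plan is to change the measure until the barycentre of $P$ is close to a lattice point, while keeping the influences small.

\begin{proof}[Proof of Proposition \ref{prop:ball}]
Put $s:=0$ for odd $N$ and $s:=3/(N^2-1)$ for even $N$. Choose $p>2$, $0<\rho_2<\rho_1<\rho<1$ and $B$ such that
\begin{equation}\label{eq:parameters}
\rho_1+(p-1)s\leq\rho,\qquad\kappa\log_NB<1-\frac2p,\qquad
B>\begin{cases}1+(N-1)/\rho_2&N\text{ odd},\\1+2N/\rho_2&N\text{ even}.\end{cases}
\end{equation}
For odd $N$, take $p$ large, $\rho_2$ close to $1$ and $B$ close to $N$. For even $N$, take $p=N$, $(\rho_2,\rho_1,\rho)=(\frac13,\frac7{20},\frac{19}{20})$ and $B=7N$. In both cases $B>N$. Asymptotic notation below refers to $\tau\to0$ with $N,\kappa,c$ fixed, and is uniform in everything else.

\smallskip
\emph{Step 1: removing large influences.} Apply Lemma \ref{l:regular} with $\tau_0:=(\log(1/\tau))^{-1/2}$. In total, influences grow by a factor at most $\exp(O(1/\tau_0))=\tau^{-o(1)}$. The coordinates of $E$ therefore keep influence at most $\tau^{1-o(1)}<\tau_0$, and none of them is fixed. Let $z$ take the chosen values on the fixed coordinates, and replace $P$ by the corresponding slice. Now $\E_uF\geq c^2$, and \eqref{eq:total} gives
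\[
\sum_iI_i^\rho(u)^{p/2}=o(1),\qquad\sum_{i\in E}I_i^\rho(u)^{p/2}\leq\tau^{p/2-1-o(1)}.
\]

\smallskip
\emph{Step 2: making the means integral.} We find a product measure $\mu$ whose factors give mass at least $2/(5N)$ to each digit, have integer means $w_i$ with $|w_i-h|\leq1/2$, and satisfy
\begin{equation}\label{eq:mu}
\begin{gathered}
F_0(\mu)\geq c^2/2,\qquad W^{\rho_1}(\mu)=O(1),\\
\sum_iI_i^{\rho_1}(\mu)^{p/2}=o(1),\qquad\sum_{i\in E}I_i^{\rho_1}(\mu)^{p/2}\leq\tau^{p/2-1-o(1)}.
\end{gathered}
\end{equation}
For odd $N$, take $\mu=u$. For even $N$, choose independent uniform signs and let
\[
\mu_i(x):=\frac1N\Big(1\pm\frac{6(x-h)}{N^2-1}\Big).
\]
This measure has mean $h\pm\frac12$ and masses at least $2/(5N)$. Its expectation is $u$, and relative to $u$ it has $|\Delta_i|^2=s$. Since $F_0(\mu)\in[0,1]$ has mean at least $c^2$, the first condition in \eqref{eq:mu} holds with probability at least $c^2/2$. By Lemma \ref{l:random} with constant weights $\rho_1$, the other three conditions hold in expectation. Each of those three quantities exceeds $8/c^2$ times its expectation with probability at most $c^2/8$. So some choice of signs works. In both cases no $w_i$ is extreme.

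\smallskip
\emph{Step 3: moving the barycentre to a lattice point.} Let
\[
b_i:=\E_\mu[F(X)(X_i-w_i)],\qquad\eta_i:=|b_i|/F_0(\mu).
\]
By \eqref{eq:moments} and \eqref{eq:mu}, $\max_i\eta_i=o(1)$ and $\sum_i\eta_i^2=O(1)$. Write $\mathbf 1_x$ for the point mass at $x$. Independently for each $i$, \emph{pin} the coordinate $i$ with probability $\eta_i$, and define
\[
(z_i,\nu_i,\omega_i):=
\begin{cases}
\big(w_i+\sgn b_i,\ \mathbf 1_{w_i+\sgn b_i},\ 3\big)&\text{if $i$ is pinned},\\[4pt]
\Big(w_i,\ \dfrac{\mu_i-\eta_i\mathbf 1_{w_i+\sgn b_i}}{1-\eta_i},\ \rho_2\Big)&\text{otherwise}.
\end{cases}
\]
Then $\E\nu_i=\mu_i$. If $i$ is not pinned, $\nu_i$ is within $o(1)$ of $\mu_i$, and
\begin{equation}\label{eq:drift}
\E_{\nu_i}X_i=w_i-\frac{b_i}{(1-\eta_i)F_0(\mu)}.
\end{equation}

Lemma \ref{l:random} applies with $\lambda=o(1)$ and $\|\omega_i\|_{p/2}\leq\rho_2+o(1)$. As $\rho_2<\rho_1$, it gives
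\[
\E\sum_{i\in E}I_i^\omega(\nu)^{p/2}\leq\tau^{p/2-1-o(1)}.
\]
Also $\E F_\alpha(\nu)=F_\alpha(\mu)$, so \eqref{eq:hyper} gives
\[
\E\sum_{|\alpha|\leq2}(F_\alpha(\nu)-F_\alpha(\mu))^2\leq\sum_{|\alpha|\leq2}\ \sum_{0\neq\beta\perp\alpha}\lambda^{|\beta|}F_{\alpha+\beta}(\mu)^2\leq\lambda(2/\rho_1)^3W^{\rho_1}(\mu)=o(1).
\]
Here we used $\lambda^{|\beta|}\leq\lambda(2/\rho_1)^3(\rho_1/2)^{|\alpha|+|\beta|}$, which holds once $\lambda\leq\rho_1/2$. Finally, an extreme coordinate of $z$ in $E$ must be pinned. So (b) fails with probability at most
\[
\sum_i\eta_i\eta_{\pi(i)}\eta_{\pi^2(i)}\leq\sum_i\eta_i^3=o(1),
\]
where $\eta_i:=0$ on the coordinates fixed in Step 1. By Markov's inequality, we can fix an outcome for which (b) holds and
\begin{equation}\label{eq:nu}
I_i^\omega(\nu)\leq\tau^{1-2/p-o(1)}\quad\text{for all }i\in E,\qquad\sum_{|\alpha|\leq2}(F_\alpha(\nu)-F_\alpha(\mu))^2=o(1).
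\end{equation}

If $E$ contains every coordinate, then nothing was fixed in Step 1, so $|z_i-h|\leq3/2$ for all $i$. If also $N$ is odd and $P$ is shift-invariant, then every $w_i$ equals $h$ and the $b_i$ are all equal. This proves (c).

\smallskip
\emph{Step 4: changing a few digits.} Let $y\in[N]^n$ differ from $z$ on a set $U\subseteq E$ of size at most $k:=\kappa\log_N(1/\tau)$. Obtain $\nu'$ from $\nu$ by replacing $\nu_i$ with $\mathbf 1_{y_i}$ for $i\in U$. Let $V$ be the set of unpinned coordinates outside $U$. Then $\nu_i'=\mathbf 1_{y_i}$ for $i\notin V$, and $y_i=w_i$ for $i\in V$.

Let $\Delta_i$ now refer to the pair $\nu,\nu'$. We claim that $1+|\Delta_i|^2/\omega_i\leq B$ for $i\in U$. If $i$ is pinned, the left side is at most $1+2N/3\leq N$. If not, the claim follows from \eqref{eq:parameters}, because $|\Delta_i|^2=N-1+o(1)$ for odd $N$ and $|\Delta_i|^2\leq2N$ for even $N$. For $\alpha$ supported in $V$, \eqref{eq:taylor} and Cauchy--Schwarz therefore give
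\[
(F_\alpha(\nu')-F_\alpha(\nu))^2\leq B^k\sum_{\beta\neq0,\ \supp\beta\subseteq U}\omega^\beta F_{\alpha+\beta}(\nu)^2.
\]
Sum this over such $\alpha$ with $|\alpha|\leq2$, for which $\omega^\alpha\geq\rho_2^2$. By \eqref{eq:nu} and \eqref{eq:parameters}, the total is at most
\[
\rho_2^{-2}B^k\sum_{i\in U}I_i^\omega(\nu)\leq\rho_2^{-2}\,k\,\tau^{-\kappa\log_NB}\,\tau^{1-2/p-o(1)}=o(1).
\]
Together with the second part of \eqref{eq:nu}, this yields
\begin{equation}\label{eq:close}
\sum_{|\alpha|\leq2,\ \supp\alpha\subseteq V}(F_\alpha(\nu')-F_\alpha(\mu))^2=o(1).
\end{equation}

In particular, $F_0(\nu')=F_0(\mu)+o(1)\geq c^2/3$. If $V$ is empty, this says that $y\in P$. Otherwise, we apply Lemma \ref{l:criterion} to the slice of $P$ that agrees with $y$ outside $V$, with the measure $\prod_{i\in V}\nu_i$. Each factor gives mass at least $1/(3N)$ to each digit. The hypothesis on the coefficients $F_\alpha$ follows from \eqref{eq:close} and $\max_iI_i^{\rho_1}(\mu)=o(1)$.

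It remains to check the barycentre. For $i\in V$, \eqref{eq:drift} gives
\[
\E_{\nu'}[F\cdot(X_i-y_i)]=\E_{\nu'}[F\cdot(X_i-\E_{\nu_i}X_i)]-\frac{F_0(\nu')}{(1-\eta_i)F_0(\mu)}\,b_i.
\]
The subtracted term is $(1+o(1))b_i$, and $\sum b_i^2=O(1)$. By \eqref{eq:moments}, the first term on the right and $b_i$ are respectively
\[
\sum_{j\geq1}\operatorname{Cov}_{\nu_i}(X_i,\phi_j(X_i))\,F_{je_i}(\nu')\qquad\text{and}\qquad\sum_{j\geq1}\operatorname{Cov}_{\mu_i}(X_i,\phi_j(X_i))\,F_{je_i}(\mu).
\]
The covariances are bounded and differ by $o(1)$, and $\sum_{i}\sum_{j\geq1}F_{je_i}(\mu)^2=O(1)$. By \eqref{eq:close}, these two expressions, viewed as vectors indexed by $i\in V$, differ by $o(1)$ in Euclidean norm. Hence $|\E_{\nu'}[F(X)(X-y)]|=o(1)$. Lemma \ref{l:criterion} gives $y\in P$, which proves (a).
\end{proof}

\section{Proof of the main theorems}\label{s:main}

One example supplies both the upper bound in Theorem \ref{thm:ball} and the lower bound in Theorem \ref{thm:cyclic}. When $N$ is a prime power, its code is a narrow-sense BCH code.

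\begin{proposition}\label{prop:example}
Let $N\geq2$, $c\in(0,1)$ and $k:=\lceil\log_N(n/(1-c))\rceil$, and suppose $k\leq n$. There is a shift-invariant integral polytope $P\subseteq[0,N-1]^n$ with $\delta(P)\geq c$ and $r(P)<k$. If $N=q$ is a prime power and $\sigma$ is the shift, then $P$ is admissible, $R(P,\sigma)\geq c$, and $d(P,\sigma)\geq(1-c)/(qn)$.
\end{proposition}

\begin{proof}
Let $S$ be the set of $x\in[N]^n$ in which no $k$ cyclically consecutive digits all equal $N-1$, and let $P$ be its convex hull. The inequalities $x_i+\dots+x_{i+k-1}\leq k(N-1)-1$ cut out $S$, so $P\cap\Z^n=S$. A union bound gives $\delta(P)\geq1-nN^{-k}\geq c$. Any point can be moved out of $S$ by changing at most $k$ digits, so $r(P)<k$.

If $N=q$, admissibility and the bound on the rate are immediate. For $x\in S$, the top $k$ digits are not all $q-1$, so $\sum x_iq^i\leq q^n-q^{n-k}-1$. A nonzero polynomial of at most this degree is nonzero on at least $q^{n-k}$ points of $\F_{q^n}^*$. Thus $d(P,\sigma)\geq q^{-k}\geq(1-c)/(qn)$.
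\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ball}]
The upper bound is Proposition \ref{prop:example}. For the lower bound, fix $\kappa<\kappa_N$ and take $\rho$ from Proposition \ref{prop:ball}. The influences of a shift-invariant polytope are all equal, so by \eqref{eq:total} they are at most $\tau:=1/((1-\rho)n)$. Thus $E$ contains every coordinate, and $r(P)\geq\kappa\log_Nn-O(1)$ for large $n$.
\end{proof}

To turn a ball into a word of small weight, we multiply the monomial at its centre by a minimum weight word of a Reed--Muller code. The point to check is that the carries produced by this multiplication keep the exponents inside $P$.

\begin{proof}[Proof of Theorem \ref{thm:cyclic}]
The lower bound is Proposition \ref{prop:example}. Let $P$ have rate at least $c$, so that $\delta(P)\geq c/2$, and fix $\kappa<\kappa_q$. As in the preceding proof, $P$ contains a ball of integer radius $k=\kappa\log_qn-O(1)$ whose centre $z$ satisfies Proposition \ref{prop:ball}(c).

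Put $H:=(q-1)/2$ for odd $q$ and $H:=q/2-2$ for even $q$. Replacing every digit $x_i$ by $q-1-x_i$ amounts to substituting $t^{-1}$ for $t$, which preserves weights. We will not use admissibility again, so after this reflection if necessary we may assume that $q-1-z_i\geq H$ for all $i$.

For $y\in[q]^n$, write $y_i=z_i+\theta_i(a_i-z_i)$ with $a_i\in\{0,q-1\}$ and $\theta_i\in[0,1]$, taking $\theta_i=0$ when $y_i=z_i$. Let $\Theta(y):=\sum_i\theta_i$. If $\Theta(y)\leq k$, then $(\theta_i)_i$ is a convex combination of $0/1$ vectors with at most $k$ ones. In that case $y$ lies in the convex hull of the ball, and so in $P$.

Suppose $\Theta(y)\leq k$. Since $k<n$, not all digits of $y$ equal $q-1$. Multiplying $\chi_y$ by $t^{q^i}$ therefore turns a possibly empty cyclic run of digits $q-1$ into zeros and raises the next digit by one. Each digit of the run had $\theta_l=1$, so the first change does not increase $\Theta$. The second increases it by at most $1/H$. By induction,
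\[
\chi_z\cdot t^{q^{i_1}+\dots+q^{i_m}}\in C_{P,\sigma}\qquad\text{whenever }m\leq Hk.
\]

Let $j:=\lfloor Hk/(q-1)\rfloor$, and choose $\zeta_1,\dots,\zeta_j\in\F_{q^n}$ linearly independent over $\F_q$. With $\Tr$ the trace to $\F_q$, the function
\[
\chi_z(t)\prod_{l=1}^j\big(1-\Tr(\zeta_lt)^{q-1}\big)
\]
is then a codeword, and its weight is $q^{n-j}-1>0$. Hence $d(P,\sigma)\leq q^{-j}=O(n^{-\kappa H/(q-1)})$. Letting $\kappa$ tend to $\kappa_q$ finishes the proof.
\end{proof}

General twists need two more lemmas. The first treats twists with many positive cycles, where the hypercubes of \cite{BMSSX24} suffice.

\begin{lemma}\label{l:many}
Let $q\geq3$, let $\sigma$ have $m$ positive cycles, and let $P$ be admissible of rate at least $c$. If $m$ is sufficiently large in terms of $q$ and $c$, then $d(P,\sigma)\leq m^{-1/(2q)}$.
\end{lemma}

\begin{proof}
The norms of the positive factors define a surjective homomorphism $\mathrm N\colon T_\sigma\to(\F_q^*)^m$. So the characters $\mathrm N^x$ with $x\in[q-1]^m$ are distinct and form a group. Averaging over its cosets, we find a character $\chi$ and a set $S\subseteq[q-1]^m$ of density at least $c$ such that $\chi\mathrm N^x\in C_{P,\sigma}$ for all $x\in S$.

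By \cite[Theorem 1.9]{BMSSX24}, for large $m$ every such set contains $2^k$ distinct points $v_0+\sum_{l=1}^k\epsilon_lv_l$, with $\epsilon_l\in\{0,1\}$, $v_l\in\Z^m$ and $k\geq\frac12\log_2m$. For any $c_1,\dots,c_k\in\F_q^*$, the codeword $\chi\mathrm N^{v_0}\prod_l(\mathrm N^{v_l}-c_l)$ is a nontrivial combination of distinct characters, so it is nonzero. For independent uniform $c_l$, its expected relative weight is $(1-\frac1{q-1})^k\leq m^{-1/(2q)}$.
\end{proof}

The second lemma bounds the number of digits affected by carries. Let $\pi$ send each coordinate to the next one in its cycle.

\begin{lemma}\label{l:carry}
Let $r\geq1$, and let $A$ be a union of cycles, each of length greater than $3r$. Suppose that $z\in[q]^n$ has no three cyclically consecutive extreme digits in $A$. Then the product of $\chi_z$ with at most $r$ characters of the form $\chi_{\pm e_i}$, $i\in A$, equals $\chi_y$ for some $y\in[q]^n$ that differs from $z$ in at most $3r$ coordinates, all in $A$.
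\end{lemma}

\begin{proof}
Start from $y=z$ and perform the additions of $\pm e_i$ one at a time. If $y_i\pm1\in[q]$, make this change and say that the addition \emph{stops} at $i$. Otherwise $y_i$ is extreme. Replace it by the opposite extreme and continue by adding $1$ or $-1$ at $\pi(i)$, as dictated by the relation $\chi_{qe_i}=\chi_{\pm e_{\pi(i)}}$.

A digit that is not extreme in $z$ is unchanged until some addition stops there. Every cycle in $A$ has more than $r$ such digits, so each addition does stop. Let $Z$ be the set of stopping positions, so that $|Z|\leq r$.

Suppose that an addition changes the digit at $i$. Either it stops at one of $i,\pi(i),\pi^2(i)$, or it passes through all three. In the second case, one of the three is not extreme in $z$, so an earlier addition stopped there. In both cases $\{i,\pi(i),\pi^2(i)\}$ meets $Z$, and at most $3r$ coordinates $i$ have this property.
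\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bad}]
If $\sigma$ has at least $\sqrt n$ positive cycles, Lemma \ref{l:many} gives $d(P,\sigma)\leq n^{-1/(4q)}\leq n^{-\gamma}$. So assume that it has fewer. Call a cycle \emph{short} if its length is at most $\ell_0:=\lfloor\frac12\log_qn\rfloor$, and \emph{long} otherwise. Write $T_\sigma=T_{\rm short}\times T_{\rm long}$ accordingly.

By admissibility, the rate is at most the product of $(1+q^{-\ell_j})^{-1}$ over the negative cycles. The sum of $q^{-\ell_j}$ over these cycles is therefore at most $1/c$, and at most $\sqrt n/c$ of them are short. So the long cycles contain $n'=n-O(\sqrt n\log n)$ coordinates.

The lattice points of $P$ take at most $|T_{\rm short}|$ values on the short cycles. Fixing the most popular value gives a slice $P'\subseteq[0,q-1]^{n'}$ with
\[
\delta(P')\geq\frac{c\,|T_{\rm long}|}{q^{n'}}\geq c\,(1-n^{-1/2})^{\sqrt n}\geq\frac c4.
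\]
Let $a:=2\lcm(1,\dots,\ell_0)$. Hanson's bound $\lcm(1,\dots,\ell)\leq3^\ell$ \cite{Han72} gives $a\leq2\sqrt n$. The map $\sigma^a$ is the identity on the short cycles, so it preserves $P'$.

Apply Proposition \ref{prop:ball} to $P'$ and $\pi$, with $N=q$, $\kappa=1/5$ and $\tau=n^{-1/4}$. Extend the resulting point $z$ by the fixed values on the short cycles. By \eqref{eq:total}, only $O(n^{1/4})$ coordinates of $P'$ lie outside $E$. Influences are constant on the orbits of $\pi^a$, so a long cycle of length $\ell$ that is not contained in $E$ has at least $\ell/a$ coordinates outside $E$. Such cycles have total length $O(n^{3/4})$. Hence the union $A$ of the long cycles contained in $E$ has at least $n/2$ coordinates.

Put $r:=\lfloor\frac1{60}\log_qn\rfloor$. Then $3r\leq\kappa\log_q(1/\tau)$, and every long cycle has length greater than $3r$. By Proposition \ref{prop:ball}(a),(b) and Lemma \ref{l:carry}, the function $\chi_zf$ belongs to $C_{P,\sigma}$ for every polynomial $f$ of degree at most $r$ in the characters $\chi_{\pm e_i}$ with $i\in A$.

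Let $T_A$ be the product of the factors $T_j$ for the cycles in $A$, so that $|T_A|\geq2^{n/2}$. The group $T_j$ lies in the extension of $\F_q$ of degree $\ell_j$ if its cycle is positive, and of degree $2\ell_j$ if it is negative. For $\zeta$ in that extension, the trace $\Tr(\zeta t_j)$ takes values in $\F_q$ and is a linear combination of the $\chi_{\pm e_i}$ with $i\in A$. These trace functions separate the points of $T_A$.

Consequently, any subset of $T_A$ with at least two points has a nonempty part of at most half its size that is cut out by fixing the value of one trace function. Let $m:=\lfloor r/(q-1)\rfloor$, and note that $2^m\leq|T_A|$. After at most $m$ such steps, we have trace functions $L_l$ and constants $c_l\in\F_q$ for which the equations $L_l=c_l$ define a nonempty set of density at most $2^{-m}$ in $T_A$. The indicator function of this set is
\[
f=\prod_l\big(1-(L_l-c_l)^{q-1}\big),
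\]
which has degree at most $r$. So $\chi_zf$ is a nonzero codeword, and for large $n$,
\[
d(P,\sigma)\leq2^{-m}\leq2\,n^{-1/(60(q-1)\log_2q)}\leq n^{-\gamma}.\qedhere
\]
\end{proof}

\end{document}
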